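\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newcommand{\qbinom}{\genfrac{[}{]}{0pt}{}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Total positivity of polynomial bases with monotone zeros or nodes and accurate computations with $q$-Abel polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total positivity underlies many accurate algorithms for ill-conditioned matrices. For the $q$-Abel basis with parameter $\alpha$ it is known to hold, up to a reflection, on the half-line $\alpha x<0$. In this work two general families of bases are studied, both generated by an arbitrary real triangular array with nondecreasing rows and columns. The polynomials whose zeros are the rows of the array are shown to form a strictly totally positive basis precisely to the right of their largest zero. The polynomials dual to the divided differences at the rows have the reflected property precisely to the left of the smallest node. For $q>0$ and $\alpha>0$, the $q$-Abel polynomials belong to both families. The second result contains the known half-line, the first one provides a new half-line, and there are no further intervals of total positivity. Moreover, the bidiagonal factorization of the change of basis between $q$-Abel bases and geometric Newton bases is obtained in closed form. It leads to computations to high relative accuracy with collocation, Wronskian and Gramian matrices of $q$-Abel polynomials on the new half-line, when the points are given by their distances to its endpoint.
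\end{abstract}

\section{Introduction}

The Abel polynomials $A_0(x):=1$, $A_m(x):=x(x-\alpha m)^{m-1}$ can be described in two ways. They are the monic polynomials with the displayed zeros, and they are also the monic solutions of the interpolation conditions
$$
A_m^{(l)}(\alpha l)=0,\quad 0\le l<m.
$$
For $q>0$, with the $q$-integers $[m]:=1+q+\cdots+q^{m-1}$, their $q$-analogues (cf.\ \cite{Cigler,Johnson}) are
\begin{equation}\label{eq:qAbel}
A_0^{(q,\alpha)}(x):=1,\quad A_m^{(q,\alpha)}(x):=x\prod_{j=1}^{m-1}(xq^j-\alpha[m]),\quad \alpha\in\mathbb R,\quad m\in\mathbb N.
\end{equation}

Khiar, Mainar, Royo-Amondarain and Rubio \cite{KMRR} found the bidiagonal factorization of the matrix that expresses \eqref{eq:qAbel} in the monomial basis, and deduced that this matrix is totally positive exactly when $\alpha\le0$. As a consequence, they obtained total positivity and algorithms of high relative accuracy for positive nodes if $\alpha\le 0$ and, after a change of signs, for negative nodes if $\alpha\ge0$. Up to scaling, the same matrix counts rooted forests. In that setting its total positivity is due to Sokal \cite{Sokal} for $q=1$ and to Gilmore \cite{Gilmore}, coefficientwise in $q$, in general. These results concern the expansion at the origin, and so they only cover the side of the origin on which the polynomials have no zeros.

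For general polynomial bases, the minors of collocation matrices have been expanded in Schur polynomials in \cite{DMR,DM}. This gives criteria for total positivity on half-lines in terms of the minors of a matrix of coefficients, whose signs then have to be determined. The signs are well understood for Newton bases, where each polynomial keeps all the zeros of the previous one (see \cite{GP,GZ,MPR}). In contrast, the zeros of \eqref{eq:qAbel} move with the degree.

In this paper, total positivity is going to be derived from a monotonicity condition alone. Let us say that a real array $(z_{m,j})_{1\le j\le m}$ is \textit{monotone} if
\begin{equation}\label{eq:mon}
z_{m,1}\le\cdots\le z_{m,m}\quad\text{and}\quad z_{m,j}\le z_{m+1,j},\quad 1\le j\le m.
\end{equation}
Our main result, Theorem \ref{thm:main}, deals with two bases generated by such an array. The polynomials $\prod_{j=1}^m(x-z_{m,j})$, $0\le m\le n$, form a strictly totally positive basis on $(z_{n,n},\infty)$. The polynomials dual to the divided differences at the rows have the reflected property on $(-\infty,z_{1,1})$. Both endpoints are optimal.

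For $\alpha\ge 0$, the $q$-Abel basis turns out to be of both kinds. The second statement then gives back the total positivity proved in \cite{KMRR}. The first one shows that, for $\alpha>0$ and $n\ge2$, the basis $(A_0^{(q,\alpha)},\ldots,A_n^{(q,\alpha)})$ is also strictly totally positive on $(\rho,\infty)$, where
\begin{equation}\label{eq:rho}
\rho:=\alpha[n]\max\{q^{-1},q^{1-n}\}.
\end{equation}
In Theorem \ref{thm:class} we determine, for all $q>0$ and $\alpha\in\mathbb R$, every open interval on which this basis is totally positive. We also extend the bidiagonal factorization of \cite{KMRR} by a free parameter (Theorem \ref{thm:BD}), and use it to reach high relative accuracy on the new half-line, with the distances to $\rho$ as data (Theorem \ref{thm:HRA}).

Since no closed form of the minors is at hand for a general array, Theorem \ref{thm:main} is not proved by elimination. Instead, the zeros are moved continuously, and the generator of this motion is shown to preserve the cone spanned by the Schubert polynomials. For the first family the generator is the raising operator of Gaetz and Gao \cite{GG} and of Gaetz and Tung \cite{GT}, who discovered its positivity in their work on the weak order (see also \cite{Dennin}). We give a direct proof that also covers the operator required by the second family.

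The paper is arranged in the following way. Section \ref{sec:notations} fixes the notation and collects the known results that will be needed. Section \ref{sec:main} contains the theorem on monotone arrays. In Section \ref{sec:bd} the change of basis between $q$-Abel and Newton bases is factorized. Section \ref{sec:hra} characterizes the total positivity of $q$-Abel bases and derives the accurate computations. Section \ref{sec:conclusions} closes with some remarks on the scope of the results.

\section{Notations and auxiliary results}\label{sec:notations}

A matrix with no negative minors is called \textit{totally positive} (TP), and a matrix with only positive minors is called \textit{strictly totally positive} (STP). Put $J:=\mathrm{diag}((-1)^{i-1})_{1\le i\le n+1}$. Products of TP matrices are TP, the product in either order of an STP matrix and a nonsingular TP matrix is STP, and $JA^{-1}J$ is TP whenever $A$ is nonsingular and TP (Section 3 of \cite{Ando}).

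Let $A$ be a lower triangular matrix of order $n+1$. Denote by $\Delta(s,k)$ its minor with rows $s,\ldots,s+k-1$ and columns $1,\ldots,k$, with $\Delta(s,0):=1$. If none of these minors vanishes, Neville elimination (see \cite{Gasca1,Gasca3}) gives
\begin{equation}\label{eq:fac}
A=F_n\cdots F_1D.
\end{equation}
Here $D$ is the diagonal part of $A$, and $F_r$ is the unit lower bidiagonal matrix whose $(i,i-1)$ entry is $m_{i,i-r}$ for $i>r$ and zero otherwise. The \textit{multipliers} are
\begin{equation}\label{eq:mult}
m_{i,k}=\frac{\Delta(s+1,k)}{\Delta(s,k)}\,\frac{\Delta(s,k-1)}{\Delta(s+1,k-1)},\quad s=i-k\ge1.
\end{equation}
Any nonsingular TP matrix $A$ has a factorization \eqref{eq:fac}, followed by analogous upper bidiagonal factors, with nonnegative multipliers. It is unique if each zero multiplier has only zero multipliers below it, and its parameters are denoted by $BD(A)$.

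A quantity is computed to \textit{high relative accuracy} (HRA) if its relative error is bounded by a multiple of the unit round-off that does not depend on the data. This holds when the only subtractions of numbers of equal sign are subtractions of initial data. For nonsingular TP matrices, $BD(AB)$ is obtained to HRA from $BD(A)$ and $BD(B)$ by Algorithm 5.1 of \cite{Koev}. From $BD(A)$ one obtains to HRA the eigenvalues, the singular values and the inverse of $A$, and the solution of $Ay=d$ when the signs of $d$ alternate (see \cite{Koev,MM}).

Let us call a basis $u=(u_0,\ldots,u_n)$ \textit{graded} if each $u_m$ is a real polynomial of degree $m$ with positive leading coefficient. Its \textit{collocation}, \textit{Wronskian} and \textit{Gramian} matrices are
$$
M:=\big(u_{j-1}(t_i)\big),\quad W(x):=\big(u_{j-1}^{(i-1)}(x)\big),\quad G_{[a,b]}:=\Big(\int_a^b u_{i-1}(x)u_{j-1}(x)\,dx\Big),
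$$
where $1\le i,j\le n+1$ and $a<b$. A basis is TP (STP) on an interval if $M$ is TP (STP) for all nodes $t_1<\cdots<t_{n+1}$ in it. Let
$$
T_u(c):=\big(u_{i-1}^{(j-1)}(c)/(j-1)!\big)_{1\le i,j\le n+1}
$$
be the matrix of coefficients of $u$ in powers of $x-c$. It is $W(c)^T$ with positively scaled columns, and
\begin{equation}\label{eq:transfer}
\begin{gathered}
M=V\,T_u(c)^T,\qquad W(x)=W_0(x-c)\,T_u(c)^T,\\
G_{[a,a+h]}=h\,T_u(a)D_hHD_hT_u(a)^T.
\end{gathered}
\end{equation}
In these formulas $V:=((t_i-c)^{j-1})$, $W_0$ is the Wronskian matrix of the monomials, $H:=(1/(i+j-1))$ and $D_h:=\mathrm{diag}(h^{i-1})$. The matrix $V$ is STP for $c<t_1<\cdots<t_{n+1}$, $W_0(s)$ is TP for $s\ge0$, and $H$ is STP. Their bidiagonal decompositions can be computed to HRA from the numbers $t_i-c$ and $s$; the formulas are gathered in Section 4 of \cite{KMRR}.

The \textit{reflected basis} $u^*$, defined by $u_m^*(x):=(-1)^mu_m(-x)$, is also graded, and $T_{u^*}(-c)=JT_u(c)J$. Its collocation matrix at the nodes $-t_i$ is $MJ$, its Wronskian matrix at $-x$ is $JW(x)J$, and its Gramian matrix on $[-b,-a]$ is $JG_{[a,b]}J$.

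We write $[t_1,\ldots,t_k]f$ for the divided difference of $f$, where nodes may be repeated. Part a) of the next lemma is the usual argument (cf.\ \cite{DM,KMRR}).

\begin{lemma}\label{lem:transfer}
Let $u$ be a graded basis and $I$ a nonempty open interval.
\begin{enumerate}
\item[a)] If $T_u(c)$ is TP, then $u$ is STP on $(c,\infty)$, $W(x)$ is TP for $x\ge c$, and $G_{[a,b]}$ is STP for $c\le a<b$.
\item[b)] If $W(x)$ is TP, then no $u_m$ vanishes on $(x,\infty)$.
\item[c)] If $(\sigma_0u_0,\ldots,\sigma_nu_n)$ is TP on $I$ for some $\sigma_m\in\{-1,1\}$, then all $\sigma_m=1$ and no $u_m$ vanishes on $(\inf I,\infty)$. The last conclusion also holds if $G_{[a,b]}$ is TP for all $[a,b]\subset I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) follows from \eqref{eq:transfer}; for the Gramian matrix, note that $T_u(a)$ is TP because $W(a)$ is. If all $u_m^{(k)}(x)\ge0$, then $u_m>0$ on $(x,\infty)$ by Taylor's formula, which proves b).

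For $k\le m$, the collocation determinant of $(u_0,\ldots,u_{k-1},u_m)$ at $t_1<\cdots<t_{k+1}$ is a positive constant times
$$
\prod_{i<j}(t_j-t_i)\cdot[t_1,\ldots,t_{k+1}]u_m.
$$
Under the first hypothesis of c), the choice $m=k$ gives $\sigma_0\cdots\sigma_k=1$ for every $k$. Letting the nodes tend to any $x\in I$, we then get $u_m^{(k)}(x)\ge0$, and we conclude as in b). Finally, by the basic composition formula \cite{Karlin}, the minor of $G_{[a,b]}$ with rows $1,\ldots,k+1$ and columns $1,\ldots,k,m+1$ is a positive multiple of
$$
\int_{[a,b]^{k+1}}\prod_{i<j}(t_j-t_i)^2\,[t_1,\ldots,t_{k+1}]u_m\;dt_1\cdots dt_{k+1}.
$$
If $u_m^{(k)}(x)<0$ for some $x\in I$, this integral is negative for a short interval around $x$. So the second hypothesis also forces $u_m^{(k)}\ge0$ on $I$.
\end{proof}

We shall also need some classical properties of Schubert polynomials. By a \textit{series} we mean a real formal power series in finitely many of the variables $v_1,v_2,\ldots$. Let $Q^{(i)}$ be the series obtained from $Q$ by interchanging $v_i$ and $v_{i+1}$. For a word $\mathbf a=(a_1,\ldots,a_l)$ of positive integers, define
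$$
\partial_iQ:=\frac{Q-Q^{(i)}}{v_i-v_{i+1}},\qquad \partial_{\mathbf a}:=\partial_{a_l}\cdots\partial_{a_1}.
$$
The word is represented by \textit{wires} labeled $1,2,\ldots$. Wire $e$ starts at position $e$, and at step $t$ the wires at positions $a_t$ and $a_t+1$ cross. The word is \textit{reduced} if no two wires cross twice. The following facts can be found in \cite{Macdonald} and in Chapter 10 of \cite{Fulton}.
\begin{enumerate}
\item[(S1)] If $\mathbf a$ is not reduced, then $\partial_{\mathbf a}=0$. If it is reduced, $\partial_{\mathbf a}$ only depends on the final arrangement of the wires.
\item[(S2)] If $\mathbf a$ is reduced, reverses the first $k$ wires and fixes the others, then
$$
\partial_{\mathbf a}\big(f_1(v_1)\cdots f_k(v_k)\big)=\det\big(f_i(v_j)\big)_{1\le i,j\le k}\Big/\prod_{1\le i<j\le k}(v_i-v_j).
$$
\item[(S3)] The Schubert polynomials form a homogeneous basis of $\mathbb R[v_1,v_2,\ldots]$. The coordinates of $Q$ in this basis are the numbers $(\partial_{\mathbf a}Q)(0)$, with one reduced word $\mathbf a$ for each final arrangement.
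\item[(S4)] The Schur polynomials in $v_1,\ldots,v_k$, and the monomials $v_1^{m_1}\cdots v_k^{m_k}$ with $m_1\ge\cdots\ge m_k$, are Schubert polynomials.
\item[(S5)] A product of Schubert polynomials is a nonnegative combination of Schubert polynomials.
\end{enumerate}
Let $\mathcal K$ be the cone of all series $Q$ such that $(\partial_{\mathbf a}Q)(0)\ge0$ for every word $\mathbf a$, including the empty one. It contains $1$ and is invariant under every $\partial_i$. By (S3) and (S5), it is closed under products.

\begin{lemma}\label{lem:minors}
Let $f_i(v)=\sum_{l\ge 0}f_{i,l}v^l$, $1\le i\le k$. If $f_1(v_1)\cdots f_k(v_k)\in\mathcal K$, then $\det(f_{i,l_j})_{1\le i,j\le k}\ge0$ for all $l_1>\cdots>l_k\ge0$.
\end{lemma}

\begin{proof}
The series in (S2) belongs to $\mathcal K$. By the Cauchy--Binet formula it equals
$$
\sum_{l_1>\cdots>l_k\ge0}\det(f_{i,l_j})\,\frac{\det(v_j^{l_i})}{\prod_{i<j}(v_i-v_j)}.
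$$
The quotients are distinct Schur polynomials, so their coefficients are nonnegative by (S3) and (S4).
\end{proof}

\section{Total positivity of bases generated by monotone arrays}\label{sec:main}

Let $(z_{m,j})_{1\le j\le m\le n+1}$ be a monotone array, with $n\ge1$. For $0\le m\le n$, define
$$
p_m(x):=\prod_{j=1}^m(x-z_{m,j}),\qquad \Lambda_mf:=[z_{m+1,1},\ldots,z_{m+1,m+1}]f.
$$
The functional $\Lambda_m$ vanishes on polynomials of degree less than $m$, and $\Lambda_m(x^m)=1$. Hence there are unique polynomials $g_m$, monic of degree $m$, such that
$$
\Lambda_lg_m=\delta_{l,m},\quad 0\le l,m\le n.
$$
Our aim is to characterize the total positivity of the graded bases $p:=(p_0,\ldots,p_n)$ and $g:=(g_0,\ldots,g_n)$. Two auxiliary results will be proved first. They depend on a sign $\varepsilon\in\{1,-1\}$, which will be $1$ for $p$ and $-1$ for $g$.

A sequence $\lambda=(\lambda_1,\lambda_2,\ldots)$ of nonnegative integers will be called \textit{strict} if $\lambda_{i+1}\le\max\{\lambda_i-1,0\}$ for all $i$. In that case
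\begin{equation}\label{eq:strict}
\lambda_j\le\max\{\lambda_r+r-j,0\},\quad j\ge r.
\end{equation}
If $\varepsilon=1$, let $R_\lambda$ be the space of polynomials of degree at most $\lambda_i$ in each $v_i$. If $\varepsilon=-1$, let $R_\lambda$ be the space of series in the variables $v_i$ with $\lambda_i>0$. For any finitely supported sequence $\mu$ of integers, put
$$
\Omega_\mu:=\sum_i\mu_iv_i-\varepsilon\Theta,\qquad \Theta:=\sum_iv_i^2\frac{\partial}{\partial v_i}.
$$
For $\varepsilon=1$, $\Omega_\lambda$ is the operator of \cite{GG,GT} mentioned in the Introduction. The idea of commuting a differential operator with the $\partial_i$ is taken from \cite{HPSW}.

\begin{lemma}\label{lem:operator}
If $\lambda$ is strict, then $\Omega_\lambda$ maps $\mathcal K\cap R_\lambda$ into itself.
\end{lemma}

\begin{proof}
The operator $\Omega_\lambda$ multiplies a monomial $\prod_iv_i^{k_i}$ by $\sum_i(\lambda_i-\varepsilon k_i)v_i$, and so it preserves $R_\lambda$. Let us fix $Q\in\mathcal K\cap R_\lambda$.

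\textit{Step 1: a vanishing property.} Let $\mathbf b$ be a reduced word, and let $d_e$ be the number of wires with label greater than $e$ that cross wire $e$. We claim that $\partial_{\mathbf b}Q=0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d_e>0$ and $\lambda_e=0$ for some $e$;
\item[(ii)] $\varepsilon=1$ and $d_r>\lambda_r$ for some $r$.
\end{enumerate}
Take the wires in decreasing order of their labels, and move each wire $e$ by $d_e$ places to the right. This produces the same final arrangement as $\mathbf b$, with no double crossings. So, by (S1), we may assume that $\mathbf b$ is the concatenation of the blocks $(e,e+1,\ldots,e+d_e-1)$ in decreasing order of $e$.

In case (i), the first letter $j$ of $\mathbf b$ satisfies $j\ge e$. Then $Q$ involves neither $v_j$ nor $v_{j+1}$, and $\partial_jQ=0$.

In case (ii), let $S$ be the space of polynomials whose degree in $v_j$ is at most $\max\{\lambda_r+r-j,0\}$ for every $j\ge r$. By \eqref{eq:strict}, $Q\in S$. If a polynomial has degree at most $\kappa$ in each of $v_j$ and $v_{j+1}$, its image under $\partial_j$ has degree at most $\kappa-1$ in each of them, and is zero if $\kappa=0$. The degrees in the other variables do not increase. Therefore $\partial_jS\subseteq S$ for $j\ge r$, and $\partial_{r+\lambda_r}S=0$. Since $d_r>\lambda_r$, the letter $r+\lambda_r$ occurs in the block of $r$, and all the letters before it are at least $r$. The claim follows.

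\textit{Step 2: a commutation rule.} The derivation $\Theta$ commutes with the interchange of two variables. Applying it to $(v_i-v_{i+1})\partial_iP=P-P^{(i)}$, we obtain
$$
\partial_i\Theta P=\Theta\partial_iP+(v_i+v_{i+1})\partial_iP
$$
for any series $P$. Together with the rule $\partial_i(YP)=(\partial_iY)P+Y^{(i)}\partial_iP$ for $Y=\sum_j\mu_jv_j$, this gives
\begin{equation}\label{eq:comm}
\partial_i\Omega_\mu P=\Omega_{\mu'}\partial_iP+(\mu_i-\mu_{i+1})P,
\end{equation}
where $\mu'_i=\mu_{i+1}-\varepsilon$, $\mu'_{i+1}=\mu_i-\varepsilon$ and $\mu'_j=\mu_j$ otherwise. Thus, let each wire $e$ carry a weight that starts at $\lambda_e$ and loses $\varepsilon$ at each of its crossings. Iterating \eqref{eq:comm}, and using that the image of any $\Omega_\mu$ has no constant term, we get
\begin{equation}\label{eq:sum}
(\partial_{\mathbf a}\Omega_\lambda Q)(0)=\sum_{t=1}^lc_t\,(\partial_{a_l}\cdots\partial_{a_{t+1}}\partial_{a_{t-1}}\cdots\partial_{a_1}Q)(0).
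\end{equation}
Here $c_t$ is the weight at position $a_t$ minus the weight at position $a_t+1$, just before step $t$.

\textit{Step 3: the signs.} By (S1) we may suppose that $\mathbf a$ is reduced. Since $Q\in\mathcal K$, it is enough to show that the $t$-th term of \eqref{eq:sum} vanishes whenever $c_t<0$. Let $\mathbf b:=(a_1,\ldots,a_{t-1})$, and let $r$ and $s$ be the wires at positions $a_t$ and $a_t+1$ after $\mathbf b$. They have not yet crossed, so $r<s$.

Any other wire lies on the same side of both. Hence a wire with label outside $[r,s]$ has crossed both of them or neither, and a wire with label strictly between $r$ and $s$ has crossed exactly one. Suppose that $d$ of the latter wires have crossed $r$ and $d'$ have crossed $s$. Then
$$
c_t=\lambda_r-\lambda_s-\varepsilon(d-d'),\qquad d+d'=s-r-1.
$$
If $\lambda_s>0$, then $\lambda_r-\lambda_s\ge s-r$ by \eqref{eq:strict}, and $c_t>0$. So $c_t<0$ implies $\lambda_s=0$.

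For $\varepsilon=1$, it further implies $d>\lambda_r$, and then $\partial_{\mathbf b}Q=0$ by (ii). For $\varepsilon=-1$, it implies $d'>\lambda_r$. By \eqref{eq:strict}, at most $\lambda_r$ labels $e>r$ have $\lambda_e>0$. Consequently some wire $e<s$ with $\lambda_e=0$ has crossed $s$, and $\partial_{\mathbf b}Q=0$ by (i). In both cases the $t$-th term vanishes.
\end{proof}

\begin{proposition}\label{prop:flow}
Let $U_1,\ldots,U_k$ be finite multisets of nonnegative numbers. Suppose that, for every $\tau>0$, the numbers $\lambda_i(\tau):=\#\{w\in U_i: w\ge\tau\}$, followed by zeros, form a strict sequence $\lambda(\tau)$. Then, for $\varepsilon=\pm1$,
$$
\prod_{i=1}^k\prod_{w\in U_i}(1+\varepsilon wv_i)^{\varepsilon}\in\mathcal K.
$$
\end{proposition}

\begin{proof}
For $\tau\ge0$, define
$$
Q_\tau:=\prod_{i=1}^k\ \prod_{w\in U_i,\ w\ge\tau}\big(1+\varepsilon(w-\tau)v_i\big)^\varepsilon .
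$$
Let $\tau_1>\cdots>\tau_N=0$ be the distinct elements of $\{0\}\cup U_1\cup\cdots\cup U_k$. Then $Q_{\tau_1}=1\in\mathcal K$, and we have to show that $Q_{\tau_N}\in\mathcal K$.

Assume that $Q_{\tau_j}\in\mathcal K$ for some $j<N$, and put $\lambda:=\lambda(\tau_j)$. For $\tau_{j+1}\le\tau\le\tau_j$, the series $Q_\tau$ is the product over the elements $w\ge\tau_j$, and so it has $\lambda_i$ factors in the variable $v_i$. In particular, $Q_{\tau_j}\in R_\lambda$. The function $f=(1+\varepsilon yv)^\varepsilon$ satisfies
$$
\frac{\partial f}{\partial y}=vf-\varepsilon v^2\frac{\partial f}{\partial v},
$$
and therefore $dQ_\tau/d\tau=-\Omega_\lambda Q_\tau$ on this interval. The coefficients of $Q_\tau$ are polynomials in $\tau$ there, and Taylor's formula gives
$$
Q_{\tau_{j+1}}=\sum_{r\ge0}\frac{(\tau_j-\tau_{j+1})^r}{r!}\,\Omega_\lambda^rQ_{\tau_j}.
$$
This sum is finite in each degree, because $\Omega_\lambda$ raises degrees by one. By Lemma \ref{lem:operator} all its terms lie in $\mathcal K$, and hence so does $Q_{\tau_{j+1}}$.
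\end{proof}

\begin{theorem}\label{thm:main}
Let $p$ and $g$ be the bases generated by a monotone array, and let $c\in\mathbb R$.
\begin{enumerate}
\item[a)] The matrix $T_p(c)$ is TP if and only if $c\ge z_{n,n}$.
\item[b)] The matrix $JT_g(c)J$ is TP if and only if $c\le z_{1,1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu_m(y):=\#\{j: z_{m,j}\ge y\}$, with $\nu_0(y):=0$. If $\nu:=\nu_m(y)>0$, then $z_{m+1,m+1-\nu}\ge z_{m,m+1-\nu}\ge y$ by \eqref{eq:mon}, and so $\nu_{m+1}(y)\ge\nu+1$. It follows that
\begin{equation}\label{eq:count}
(\nu_{m_1}(y),\ldots,\nu_{m_k}(y),0,0,\ldots)\ \text{ is strict whenever } m_1>\cdots>m_k.
\end{equation}
Note also that $z_{1,1}$ is the smallest entry of the array, and $z_{n,n}$ is the largest one in its first $n$ rows. Let us fix $n\ge m_1>\cdots>m_k\ge0$.

a) For $c>z_{n,n}$, take $U_i:=\{1/(c-z_{m_i,j}):1\le j\le m_i\}$. Then $\lambda_i(\tau)=\nu_{m_i}(c-1/\tau)$, and
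$$
p_{m_i}(c+v)=p_{m_i}(c)\prod_{w\in U_i}(1+wv),\qquad p_{m_i}(c)>0.
$$
By \eqref{eq:count} and Proposition \ref{prop:flow} with $\varepsilon=1$, we have $\prod_ip_{m_i}(c+v_i)\in\mathcal K$. The determinants in Lemma \ref{lem:minors} include all minors of $T_p(c)$ with rows $m_k+1,\ldots,m_1+1$, since reversing both rows and columns does not change a determinant. So $T_p(c)$ is TP, and the case $c=z_{n,n}$ follows by continuity. The converse follows from Lemma \ref{lem:transfer} b), because $p_n(z_{n,n})=0$.

b) For $c\le z_{1,1}$, take $U_i:=\{z_{m_i+1,j}-c:1\le j\le m_i+1\}$, so that $\lambda_i(\tau)=\nu_{m_i+1}(c+\tau)$. Divided differences of powers are complete symmetric polynomials of the nodes, that is,
$$
f_i(v):=\sum_{l\ge0}\Lambda_{m_i}\big((x-c)^l\big)v^l=v^{m_i}\prod_{w\in U_i}(1-wv)^{-1}.
$$
By \eqref{eq:count} and Proposition \ref{prop:flow} with $\varepsilon=-1$, the series $\prod_if_i(v_i)$ is the product of $v_1^{m_1}\cdots v_k^{m_k}$ and an element of $\mathcal K$. By (S4) and (S5), it belongs to $\mathcal K$. Lemma \ref{lem:minors} now shows that
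$$
B:=\big(\Lambda_{j-1}((x-c)^{i-1})\big)_{1\le i,j\le n+1}
$$
is TP. The relations $\Lambda_lg_m=\delta_{l,m}$ mean that $T_g(c)=B^{-1}$, and so $JT_g(c)J$ is TP. Conversely, the $(2,1)$ entry of $JT_g(c)J$ is $-g_1(c)=z_{1,1}-c$.
\end{proof}

Combining Theorem \ref{thm:main} with Lemma \ref{lem:transfer}, we obtain the following result.

\begin{corollary}\label{cor:main}
For any monotone array, the basis $p$ is STP on $(z_{n,n},\infty)$ and the reflected basis $g^*$ is STP on $(-z_{1,1},\infty)$. Neither of them is TP on an open interval not contained in the corresponding half-line.
\end{corollary}

The first family contains the shifted powers $(x-b_m)^m$ for any $b_1\le b_2\le\cdots$, and the polynomials of Gould type $x\prod_{j=1}^{m-1}(x-\alpha m-hj)$ for $\alpha,h\ge0$. The second one contains the Gon\v{c}arov polynomials, defined by $g_m^{(l)}(b_l)=0$ for $l<m$, for any $b_0\le b_1\le\cdots$.

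Let us observe that \eqref{eq:mon} compares the zeros of consecutive polynomials starting from the smallest one. It cannot be replaced by the comparison starting from the largest one, nor by interlacing. Indeed, the zeros of the basis
$$
u=\big(1,\ x+1,\ (x+1)(x+3),\ x(x+3)^2\big)
$$
interlace weakly and the largest of them is $0$, but $T_u(0)$ has the minor
$$
\det\begin{pmatrix}1&1&0\\3&4&1\\0&9&6\end{pmatrix}=-3.
$$

\section{Factorization of matrix conversion between $q$-Abel and Newton bases}\label{sec:bd}

Accurate computations require an explicit factorization, which Theorem \ref{thm:main} does not supply. For $q$-Abel polynomials we shall obtain one by means of a parameter $\gamma\in\mathbb R$ and the Newton basis
$$
N_0(x):=1,\qquad N_k(x):=x\prod_{j=1}^{k-1}(x-\gamma q^{-j}),\quad k\ge1,
$$
which is the monomial basis for $\gamma=0$. We use the notations $[0]:=0$, $[m]!:=[1]\cdots[m]$, $\qbinom{m}{k}:=[m]!/([k]![m-k]!)$ and
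$$
\varphi(m,j):=\gamma q^j-\alpha[m],\quad j\in\mathbb Z.
$$
The following expansion is a form of the $q$-Chu--Vandermonde identity.

\begin{lemma}\label{lem:conn}
For $m\ge1$, we have $A_m^{(q,\alpha)}=\sum_{k=1}^m\ell_{m,k}N_k$, where
\begin{equation}\label{eq:ell}
\ell_{m,k}:=q^{\binom k2}\qbinom{m-1}{k-1}\prod_{j=0}^{m-k-1}\varphi(m,j).
\end{equation}
\end{lemma}

\begin{proof}
By the $q$-binomial theorem, as formal series in $t$,
$$
\Psi(X,Y):=\sum_{r\ge0}\frac{t^r}{[r]!}\prod_{j=0}^{r-1}(Xq^j-Y)=\Big(\sum_{r\ge0}q^{\binom r2}\frac{(Xt)^r}{[r]!}\Big)\Big(\sum_{r\ge0}\frac{(-Yt)^r}{[r]!}\Big).
$$
Since $\Psi(\gamma,\gamma)=1$, we deduce that $\Psi(qx,\alpha[m])=\Psi(qx,\gamma)\Psi(\gamma,\alpha[m])$. It remains to compare the coefficients of $t^{m-1}$ and to multiply by $x\,[m-1]!$.
\end{proof}

Setting $\ell_{m,k}:=0$ for $k>m$, we can write
$$
(A_0^{(q,\alpha)},\ldots,A_n^{(q,\alpha)})^T=L^{(q,\alpha,\gamma)}(N_0,\ldots,N_n)^T,\qquad L^{(q,\alpha,\gamma)}:=(1)\oplus(\ell_{m,k})_{1\le m,k\le n}.
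$$

\begin{theorem}\label{thm:BD}
Let $q>0$ and suppose that $\varphi(m,j)\ne0$ for $0\le j<m<n$. Then $L^{(q,\alpha,\gamma)}=F_n\cdots F_1D$ as in \eqref{eq:fac}, with $D=\mathrm{diag}\big(q^{\binom{i-1}2}\big)_{1\le i\le n+1}$, $m_{i,1}=0$ for $2\le i\le n+1$, and
\begin{equation}\label{eq:mik}
m_{i+1,k+1}=q^{k-1}\big(\gamma q^{i-2k}-\alpha[i-k]\big)\prod_{j=0}^{i-k-1}\frac{\gamma q^j-\alpha[i]}{\gamma q^j-\alpha[i-1]},\quad 1\le k<i\le n.
\end{equation}
\end{theorem}

\begin{proof}
By continuity in $(\alpha,\gamma)$, we may assume that $\varphi(m,j)\neq0$ for all $1\le m\le n$ and $|j|\le n$. It suffices to prove that the minors $\Delta(s,k)$ of the block $(\ell_{m,k})$ are nonzero and that its $(i,k)$ multiplier is the right-hand side of \eqref{eq:mik}. We reduce these minors to Vandermonde determinants (cf.\ Section 2 of \cite{Kratt}).

The affine functions $\phi_l(w):=\gamma q^{-l-1}(1+(q-1)w)-\alpha w$ satisfy $\phi_l([m])=\varphi(m,m-l-1)$. Using $[m]-[l]=q^l[m-l]$, formula \eqref{eq:ell} becomes
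$$
\ell_{m,j}=\frac{\ell_{m,1}}{[j-1]!}\prod_{l=1}^{j-1}\frac{[m]-[l]}{\phi_l([m])},
$$
and this also holds for $j>m$. Define $\Phi_k(m):=\ell_{m,1}/\prod_{l=1}^{k-1}\phi_l([m])$. For fixed $k$ and $j\le k$, the quotient $\ell_{m,j}/\Phi_k(m)$ is a polynomial in $[m]$ of degree at most $k-1$. Therefore
$$
\Delta(s,k)=C_k\prod_{m=s}^{s+k-1}\Phi_k(m)\prod_{s\le a<b\le s+k-1}([b]-[a]),
$$
with $C_k$ independent of $s$. Since $\Delta(1,k)=\ell_{1,1}\cdots\ell_{k,k}\ne0$, we have $C_k\ne0$, and no $\Delta(s,k)$ vanishes. From $[b+1]-[a+1]=q([b]-[a])$ we get
$$
\frac{\Delta(s+1,k)}{\Delta(s,k)}=q^{\binom k2}\frac{\Phi_k(s+k)}{\Phi_k(s)}.
$$
So, for $k\ge2$ and $s=i-k$, the multiplier \eqref{eq:mult} equals
$$
q^{k-1}\,\frac{\Phi_{k-1}(s)}{\Phi_k(s)}\,\frac{\Phi_k(i)}{\Phi_{k-1}(i-1)}.
$$
The first quotient is $\phi_{k-1}([s])=\varphi(i-k,i-2k)$. For the second one, note that $\Phi_k(m)=\prod_{j=0}^{m-k-1}\varphi(m,j)$ when $m\ge k$. This gives \eqref{eq:mik}. For $k=1$, the multiplier is $\ell_{i,1}/\ell_{i-1,1}$, which also agrees with \eqref{eq:mik}.
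\end{proof}

For $\gamma=0$, formula \eqref{eq:mik} reduces to $-\alpha q^{k-1}[i-k]([i]/[i-1])^{i-k}$, as in Theorem 2 of \cite{KMRR}. These multipliers are negative for $\alpha>0$. A different choice of $\gamma$ makes them nonnegative.

\begin{corollary}\label{cor:BD}
If $q\ge1$, $\alpha>0$ and $\gamma=\alpha[n]$, then $L^{(q,\alpha,\gamma)}$ is TP, and its bidiagonal decomposition can be computed to HRA from $q$ and $\alpha$ in $O(n^2)$ operations.
\end{corollary}

\begin{proof}
For $j\ge0$ and $m\le n$, we have $\varphi(m,j)=\alpha\theta_{m,j}$, where
$$
\theta_{m,j}:=(q-1)[j][n]+q^m[n-m]
$$
is nonnegative, and positive if $m<n$. Since $[i]=[k]+q^k[i-k]$, formula \eqref{eq:mik} reads
$$
m_{i+1,k+1}=\frac{\alpha}{q}\,\big(\theta_{i,i-k}+[k]\big)\prod_{j=0}^{i-k-1}\frac{\theta_{i,j}}{\theta_{i-1,j}}.
$$
These numbers are positive for $i<n$ and zero for $i=n$. So the matrix is TP and Theorem \ref{thm:BD} gives its bidiagonal decomposition. The only subtraction is $q-1$, and for each $i$ all the products are accumulated in $O(n)$ operations.
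\end{proof}

For instance, for the classical Abel polynomials the multipliers of Corollary \ref{cor:BD} are
$$
m_{i+1,k+1}=\alpha(n-i+k)\Big(\frac{n-i}{n-i+1}\Big)^{i-k}.
$$

\section{Total positivity and computations with $q$-Abel polynomials to HRA}\label{sec:hra}

Let us first check that both parts of Theorem \ref{thm:main} apply to $q$-Abel polynomials. The duality in part b) below is a $q$-analogue of Abel's interpolation conditions (for $q$-Abel expansions, see \cite{Cigler,Johnson}).

\begin{proposition}\label{prop:both}
Let $q>0$ and $\alpha\ge0$. The monic polynomials $q^{-\binom m2}A_m^{(q,\alpha)}$ coincide with
\begin{enumerate}
\item[a)] the polynomials $p_m$ of the array whose $m$-th row consists of $0$ and $\alpha[m]q^{-j}$, $1\le j\le m-1$;
\item[b)] the polynomials $g_m$ of the array whose $(m+1)$-th row consists of $\alpha[m]q^{-j}$, $0\le j\le m$.
\end{enumerate}
Both arrays are monotone when their rows are arranged in nondecreasing order.
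\end{proposition}

\begin{proof}
Leaving aside the first column of zeros in a), every row is a geometric progression of nonnegative numbers with ratio $\max\{q,q^{-1}\}$. So it is enough to compare the first terms. In each array they are a fixed nonnegative multiple of $[m]$ if $q\le1$, and of $[m]q^{-m}=q^{-1}+\cdots+q^{-m}$ if $q\ge1$. Both quantities increase with $m$, and the arrays are monotone.

Part a) is clear from \eqref{eq:qAbel}. For b), we have to show that $\Lambda_lA_m^{(q,\alpha)}=0$ for $l<m$. For $l=0$ this says that $A_m^{(q,\alpha)}(0)=0$. For $l\ge1$, put $y_j:=\alpha[l]q^{-j}$ and $\gamma:=q\alpha[l]$. By Lemma \ref{lem:conn}, $\ell_{m,k}$ is the divided difference of $A_m^{(q,\alpha)}(x)/x$ at $y_0,\ldots,y_{k-1}$. Leibniz's rule then gives
$$
\Lambda_lA_m^{(q,\alpha)}=y_l\,\ell_{m,l+1}+\ell_{m,l}.
$$
On the other hand, $\varphi(m,m-l-1)=\alpha(q^{m-l}[l]-[m])=-\alpha[m-l]$, and so, by \eqref{eq:ell},
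$$
\ell_{m,l}=q^{-l}\frac{[l]}{[m-l]}\,\varphi(m,m-l-1)\,\ell_{m,l+1}=-y_l\,\ell_{m,l+1}.
$$
Hence $\Lambda_lA_m^{(q,\alpha)}=0$.
\end{proof}

From now on $n\ge2$, and $M$, $W(x)$, $G_{[a,b]}$ and $T(c)$ refer to the basis $(A_0^{(q,\alpha)},\ldots,A_n^{(q,\alpha)})$. With $\rho$ as in \eqref{eq:rho}, the numbers $\rho_-:=\min\{\rho,0\}$ and $\rho_+:=\max\{\rho,0\}$ are the smallest and the largest zero of $A_n^{(q,\alpha)}$.

\begin{theorem}\label{thm:class}
Let $q>0$, $\alpha\in\mathbb R$ and $n\ge2$, and let $I$ be a nonempty open interval.
\begin{enumerate}
\item[a)] The matrices $M$ are TP for all increasing sequences of nodes in $I$ if and only if $I\subseteq(\rho_+,\infty)$, and then they are STP. The same holds for the matrices $G_{[a,b]}$ with $[a,b]\subset I$. The matrix $W(x)$ is TP if and only if $x\ge\rho_+$.
\item[b)] The matrices $MJ$ are TP for all decreasing sequences of nodes in $I$ if and only if $I\subseteq(-\infty,\rho_-)$, and then they are STP. The same holds for the matrices $JG_{[a,b]}J$ with $[a,b]\subset I$. The matrix $JW(x)J$ is TP if and only if $x\le\rho_-$.
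\item[c)] If $I$ meets $[\rho_-,\rho_+]$, then no choice of signs of the basis functions makes the collocation matrices TP for all increasing, or for all decreasing, sequences of nodes in $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:qAbel}, the reflected basis is the $q$-Abel basis with parameter $-\alpha$. If $\alpha\ge0$, then $T(\rho_+)$ is TP by Proposition \ref{prop:both} a) and Theorem \ref{thm:main} a). If $\alpha<0$, then $T(\rho_+)=T(0)$ is TP by Proposition \ref{prop:both} b) and Theorem \ref{thm:main} b), applied to the reflected basis, for which $z_{1,1}=0$. Lemma \ref{lem:transfer} a) now gives the sufficiency in a). The necessity follows from Lemma \ref{lem:transfer} b) and c), since $\rho_+$ is a zero of $A_n^{(q,\alpha)}$.

Part b) is part a) for the reflected basis. In c) we have $\inf I<\rho_+$ and $\sup I>\rho_-$, and we apply Lemma \ref{lem:transfer} c) to the basis and to its reflection.
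\end{proof}

In particular, for $\alpha>0$ the classical Abel basis of degree $n\ge2$ is STP on $(n\alpha,\infty)$, and on no larger open interval.

Accurate computations on the half-line with endpoint $0$ were treated in \cite{KMRR}. The next result provides them on the half-line with endpoint $\rho$.

\begin{theorem}\label{thm:HRA}
Let $q>0$, $\alpha\ne0$ and $n\ge2$. Take as initial data $q$, $\alpha$ and numbers $0<s_1<\cdots<s_{n+1}$, $s\ge0$ and $h>0$. Then the bidiagonal decompositions of the following nonsingular TP matrices can be computed to HRA:
\begin{enumerate}
\item[a)] for $\alpha>0$, the matrix $M$ at the nodes $t_i=\rho+s_i$, and the matrices $W(\rho+s)$ and $G_{[\rho+s,\rho+s+h]}$;
\item[b)] for $\alpha<0$, the matrix $MJ$ at the nodes $t_i=\rho-s_i$, and the matrices $JW(\rho-s)J$ and $JG_{[\rho-s-h,\rho-s]}J$.
\end{enumerate}
The same is therefore true of their eigenvalues, singular values and inverses, and of the solutions of the corresponding linear systems whose right-hand sides alternate in sign.
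\end{theorem}

\begin{proof}
Part b) follows from a) by reflection, so let $\alpha>0$. We first compute $BD(T(\rho))$.

Suppose that $q\ge1$, and take $\gamma=\alpha[n]=q\rho$. In the variable $y:=x-\rho$ we have $N_k=\prod_{r=0}^{k-1}(y+\delta_r)$, where
$$
\delta_0=\rho,\qquad \delta_r=\rho-\rho q^{1-r}=\rho\,(q-1)[r-1]q^{1-r}\ge0,\quad r\ge1.
$$
Let $E_r$ be the unit lower bidiagonal matrix whose $(i,i-1)$ entry is $\delta_r$ for $i\ge r+2$ and zero otherwise. Since $N_{r+1}=(y+\delta_r)N_r$, this matrix transforms the vector
$$
(N_0,\ldots,N_r,\,yN_r,\ldots,y^{n-r}N_r)^T
$$
into the analogous vector for $r+1$. Consequently,
$$
T(\rho)=L^{(q,\alpha,\gamma)}E_{n-1}\cdots E_0.
$$
Each $E_r$ is TP and is its own bidiagonal decomposition, and its entries require no subtraction other than $q-1$. So $BD(T(\rho))$ is obtained to HRA from Corollary \ref{cor:BD} and Algorithm 5.1 of \cite{Koev}.

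For $q<1$, the substitution $j\to m-j$ in \eqref{eq:qAbel} gives
$$
A_m^{(q,\alpha)}=q^{m(m-1)}A_m^{(1/q,\,\alpha/q)}.
$$
Both bases have the same value of $\rho$, and their matrices $T(\rho)$ differ by a positive diagonal factor. Hence the previous case applies, with $1/q-1$ evaluated as $(1-q)/q$.

Finally, by \eqref{eq:transfer} with $c=\rho$, the matrices in a) are products of $T(\rho)$, $V=(s_i^{j-1})$, $W_0(s)$, $H$, their transposes and positive diagonal matrices. The bidiagonal decompositions of all these factors are known to HRA, and we apply Algorithm 5.1 of \cite{Koev} again.
\end{proof}

If the data are the nodes $t_i$ themselves, then the differences $s_i-s_j$ in $BD(V)$ are still, up to sign, differences of initial data. However, forming $t_i-\rho$ multiplies the relative error of the computed $\rho$ by $|\rho|/|t_i-\rho|$. So HRA is kept if, for example, $|t_1|\ge2|\rho|$, but it is not claimed uniformly as $t_1$ approaches $\rho$.

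\section{Conclusions and final remarks}\label{sec:conclusions}

The total positivity of $q$-Abel bases does not depend on the particular form of their coefficients. It follows from the monotonicity of their zeros on one half-line, and from the monotonicity of their dual nodes on the other, and both implications hold for arbitrary monotone arrays. These two half-lines contain all the open intervals on which a $q$-Abel basis is totally positive, even when changes of sign and orientation are allowed.

For collocation and Gramian matrices, Theorem \ref{thm:class} characterizes intervals; it does not exclude that an individual matrix involving points of $[\rho_-,\rho_+]$ is TP. The HRA statements rest on the absence of inaccurate subtractions, and no floating point experiments are reported here. They have been proved only for $q$-Abel bases. Whether $BD(T_p(c))$ and $BD(JT_g(c)J)$ can be computed to HRA in polynomial time for every monotone array remains open.

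\end{document}
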